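\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{The Collapse of Group Welfare in Symmetric Vote Trading Systems with Many Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
We study a committee whose members repeatedly trade votes for votes without knowing which side their partners are on. As in a model of Jones, $n$ voters draw their utilities independently from a common density and trade myopically. We allow $K$ possibly correlated issues. We assume that vote holdings are public, that the density is point symmetric, and that the density of intensities is at most $M^K$ for a fixed $M$. If pairs may exchange any equal number of votes, then trading always ends, and with high probability \emph{every} allocation at which it can end keeps only a vanishing fraction of the advantage of majority rule over a coin flip, as $n$ and $K$ grow. With independent, identically distributed intensities, a large enough committee, and sufficiently many issues, exhausting the profitable swaps of equal blocs leaves every voter strictly worse off with high probability. This is the Riker--Brams paradox, and it already occurs for eleven voters with uniform utilities. We also give explicit bounds when trades may be randomized. Finally, we prove the same collapse in a centralized market with fully strategic voters, for every equilibrium that treats support and opposition alike.

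\section{Introduction}

A voter who cares greatly about one issue and little about another has an obvious reason to exchange votes with a colleague whose priorities are reversed. Buchanan and Tullock~\cite{BT} and Coleman~\cite{Coleman} hoped that such exchanges would make majority rule responsive to the strength of preferences. A long agenda seems to be the best case for this hope. It offers many possible deals, and a well-designed mechanism that links many independent decisions can approach full efficiency~\cite{JS}.

The difficulty is that a trade also affects those who are not party to it. Riker and Brams~\cite{RB} built preferences for which a series of trades, each good for the traders, leaves everybody worse off. An example cannot tell us how common this is, and the welfare effect of vote trading has lacked a general answer (see the survey~\cite{CM}). With complete information, Casella and Palfrey~\cite{CP} proved that a stable allocation can always be reached, and that its outcome is Pareto optimal if coalitions of any size may trade.

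Jones~\cite{Jones} proposed a model in which ``how common'' has a precise meaning. Utilities on two issues are random, and two voters consider a one-for-one trade without knowing each other's preferences. He found that a trade usually hurts the group in his examples, but that the answer depends on the distribution, even among symmetric ones. He treated one round of group-wide trading by an approximation, and left richer trades and the interaction between trades for future work.

This paper follows Jones's voters as they keep trading, on many issues, until no deal is left. For point symmetric distributions satisfying a density bound, the dependence on the distribution disappears in the limit. As the numbers of voters and issues grow, trading destroys almost all of the value that majority rule has over a coin flip. We do not need to predict which trades are made. We show that any allocation of votes that keeps a fixed share of this value leaves a fixed share of all possible meetings with a profitable trade.

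Two earlier results are closest to ours. Casella, Llorente-Saguer, and Palfrey~\cite{CLP} constructed an equilibrium of a competitive market, with one issue and votes sold for money, in which trade produces a dictator. Our voters have no money, and our bounds cover all stable allocations. Gelman~\cite{Gelman} showed that forming voting blocs is a prisoner's dilemma which lowers average voting power. That externality is also the source of the loss here. The new step is to prove that, whatever implicit prices the allocation puts on votes, barter cannot stop until most voting power is gone.

We make three contributions. First, Section~\ref{sec:model} proves the collapse for myopic traders with public holdings, and bounds how long it takes under random pairing. Second, Section~\ref{sec:paradox} gives a setting in which the Riker--Brams paradox has probability tending to one: intensities are independent and identically distributed, voters swap equal blocs, and a sufficiently large committee faces a growing agenda. Third, we show that the collapse persists under two more flexible institutions, randomized contracts (Section~\ref{sec:contracts}) and a centralized market in neutral Bayesian equilibrium (Section~\ref{sec:market}).

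\section{A Model of Repeated Vote Trading}\label{sec:model}

There are $n\ge3$ voters, with $n$ odd, and $K\ge2$ issues. The utility vectors $u_i\in[-1,1]^K$ are drawn independently from a density $f$. Voter $i$ receives $u_{it}$ if issue $t$ passes and $-u_{it}$ if it fails, and payoffs add across issues. Deciding by coin flips therefore gives everyone expected utility zero. We call $a_{it}=|u_{it}|$ the voter's \emph{intensity} and $s_{it}=\sgn u_{it}$ her \emph{direction}. Almost surely all intensities are positive.

We assume that $f$ is \emph{point symmetric}, meaning $f(u)=f(-u)$. For $M\ge1$, let $\F_M$ be the class of point symmetric densities under which $(a_{i1},\dots,a_{iK})$ has density at most $M^K$. The uniform distribution has $M=1$. The bound also holds for any mixture of product densities of intensities whose factors are at most $M$, so issues may be correlated and may differ in importance.

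An \emph{allocation} $w$ gives each voter $i$ a whole number $w_{it}\ge0$ of votes on each issue $t$, with $\sum_iw_{it}=n$. We call a pair $(i,t)$ a \emph{cell}. Initially $w=\mathbf 1$, with one vote in every cell. Votes are cast sincerely by their holders, so $t$ passes when the tally $\sum_iw_{it}s_{it}$ is positive. The tally is odd, so there are no ties. A voter is a \emph{dictator} on $t$ if $w_{it}>n/2$, and a \emph{dummy} if her direction can never affect the outcome.

Holdings are public and directions are private. Trading may depend on the intensities and on independent randomness, but not otherwise on the utilities. By point symmetry, given all intensities, the directions $s_{1t},\dots,s_{nt}$ on any one issue are independent fair signs. So whatever voter $i$ learns about the intensities of others, and whatever her own directions are, her expected utility from $w$ is
\begin{equation}\label{eq:utility}
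U_i(w)=\sum_ta_{it}\beta_{it},\qquad \beta_{it}=\E\Big[s_{it}\sgn\Big(\sum_jw_{jt}s_{jt}\Big)\Big].
\end{equation}
The \emph{influence} $\beta_{it}$ is the probability that she is pivotal, which is the power index of Penrose~\cite{Penrose} and Banzhaf~\cite{Banzhaf}. Group welfare is $W(w)=\sum_iU_i(w)$.

Our benchmark is the expected welfare of majority rule, $W_0=\E\,W(\mathbf 1)=nK\mu\beta_0$. Here $\mu=\frac1K\sum_t\E a_{it}$ and $\beta_0=2^{1-n}\binom{n-1}{(n-1)/2}\ge\sqrt{2/(\pi n)}$. For $f\in\F_M$, the formula for the volume of a simplex gives
\begin{equation}\label{eq:simplex}
\Pr\Big(\sum_ta_{it}\le\frac{K}{2eM}\Big)\le\frac{M^K}{K!}\Big(\frac{K}{2eM}\Big)^K\le2^{-K}.
\end{equation}
Hence $\mu\ge1/(4eM)$, and
\begin{equation}\label{eq:benchmark}
W_0\ge\mu K\sqrt{2n/\pi}\ge\frac{K\sqrt n}{14M}.
\end{equation}

\subsection{Profitable Trades in Voting Systems}

A \emph{meeting} is a pair of voters $\{i,j\}$ together with a pair of issues $\{t,t'\}$. In a \emph{$k$-for-$k$ trade}, $i$ receives $k$ of $j$'s votes on $t$ and gives $j$ the same number on $t'$. The trade is \emph{profitable} if it strictly raises both $U_i$ and $U_j$. Voters are myopic, as in~\cite{Jones} and~\cite{CP}: they judge a trade as if voting followed immediately.

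Accepting exactly when one's own $U_i$ rises reveals nothing about one's direction on any issue, so this rule is a myopic best response to itself. At $w=\mathbf 1$ it says to give up the less important issue for the more important one, which is Jones's naive equilibrium.

An \emph{even swap} is an $r$-for-$r$ trade between two voters who each hold exactly $r$ votes on both issues. Each of them ends with $2r$ votes on one issue and none on the other. Jones's trade is the even swap with $r=1$. Table~\ref{tab:swap} shows its effect on one issue.

\begin{table}[h]
\centering
\begin{tabular}{l||c|c|c|c}
 & buyer & seller & each bystander & total\\ \hline\hline
influence before & $3/8$ & $3/8$ & $3/8$ & $15/8$\\ \hline
influence after & $6/8$ & $0$ & $2/8$ & $12/8$
\end{tabular}
\caption{One vote changes hands in a committee of five. The traders keep their combined influence, and the bystanders lose some of theirs.}
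\label{tab:swap}
\end{table}

The next two lemmas are known properties of the Banzhaf index. The first is its neutrality under two-player mergers~\cite{Lehrer,Haller}, and the second is the usual square root bound.

\begin{lemma}\label{lem:zero}
If $j$ gives $i$ some votes on $t$, then $\beta_{it}$ rises by some $d\ge0$ and $\beta_{jt}$ falls by the same $d$. If both hold $r$ votes and $k\le r$ votes are given, then $d=\frac12\Pr(|R|<2k)$, where $R$ is the tally of the other $n-2$ voters. For $k=r$ this equals the original $\beta_{jt}$.
\end{lemma}

\begin{proof}
We have $\beta_{it}+\beta_{jt}=\E[(s_{it}+s_{jt})\sgn(\text{tally})]$. The integrand is zero when the two voters disagree, and the transfer does not change the tally when they agree. So the sum is unchanged. When they disagree the tally moves toward $s_{it}$, so $d\ge0$.

With equal holdings, disagreement has probability $\frac12$. On that event the conditional mean of $s_{it}\sgn(\text{tally})$ moves from $\E\sgn R=0$ to $\E\sgn(R+2k)=\Pr(|R|<2k)$, since $R$ is odd and symmetric. If $k=r$, voter $j$ is left with no influence.
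\end{proof}

\begin{lemma}\label{lem:sqrt}
On one issue, any $m$ voters have total influence at most $\sqrt m$. Any set $H$ of cells has total influence at most $\sqrt{K|H|}$.
\end{lemma}

\begin{proof}
For a set $A$ of voters, $\sum_{i\in A}\beta_{it}\le\E|\sum_{i\in A}s_{it}|\le\sqrt{|A|}$. Sum over issues and apply the Cauchy--Schwarz inequality.
\end{proof}

Each trade changes the value of other people's votes, so one might expect trading to cycle. It cannot. Define
\[
\Phi(w)=\sum_{i,t}w_{it}\log a_{it}\le0,
\]
and call $\rho=a_{it}a_{jt'}/(a_{it'}a_{jt})$ the \emph{ratio} of a trade in which $i$ gains votes on $t$ and $j$ gains votes on $t'$.

\begin{lemma}\label{lem:potential}
A profitable $k$-for-$k$ trade has $\rho>1$ and raises $\Phi$ by $k\log\rho$. Hence every sequence of profitable trades is finite.
\end{lemma}

\begin{proof}
Let $d$ and $d'$ be the influence transferred on $t$ and $t'$. By Lemma~\ref{lem:zero}, the trade is profitable exactly when
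\begin{equation}\label{eq:profit}
a_{it}d>a_{it'}d'\qquad\text{and}\qquad a_{jt'}d'>a_{jt}d.
\end{equation}
These inequalities force $d,d'>0$, and multiplying them gives $\rho>1$. The change in $\Phi$ is $k\log\rho$ by definition, and there are finitely many allocations.
\end{proof}

\subsection{Group Welfare}

We now ask where trading can end. Call an allocation \emph{$N$-granular} if, on all but at most $K/N$ issues, at least $N$ voters hold exactly one vote.

\begin{theorem}\label{thm:main}
For every $M\ge1$ and $\varepsilon\in(0,1)$ there is an integer $N$ with the following property. Suppose $n,K\ge N$ and $f\in\F_M$. With probability at least $1-N2^{-K}$, every allocation $w$ with $W(w)\ge\varepsilon W_0$ satisfies both statements below.
\begin{enumerate}
\item[(a)] At least a fraction $1/N$ of all meetings admit a profitable even swap with $\log\rho\ge1/N$.
\item[(b)] If $w$ is $N$-granular, at least a fraction $1/N$ of all meetings admit a profitable one-for-one trade with $\log\rho\ge1/N$.
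\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The allocation may be chosen with full knowledge of the intensities, and no relation between $n$ and $K$ is required. The obstacle in the proof is that $d$ and $d'$ in~\eqref{eq:profit} act as prices, and these prices depend on the allocation. Suitable prices can make two voters agree on how to rank many issues, which blocks trade between them. We show that prices in a bounded range cannot do this for three voters at once.

Part (b) needs some condition on $w$. If every holding is a multiple of three, moving one vote never changes an outcome. No one-for-one trade is then profitable, although welfare can be about $W_0/\sqrt3$.

\begin{corollary}\label{cor:stable}
Fix $M$ and $\varepsilon\in(0,1)$. As $n,K\to\infty$, the following holds with probability tending to one, uniformly over $f\in\F_M$. Every allocation $w$ with no profitable even swap has $W(w)<\varepsilon W_0$, and $U_i(w)<\varepsilon U_i(\mathbf 1)$ for all but at most $\varepsilon n$ voters.
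\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, applied with $\varepsilon^2/(4eM)$, gives $W(w)<\varepsilon^2W_0/(4eM)$. By~\eqref{eq:simplex} and Markov's inequality, with probability tending to one all but $\varepsilon n/2$ voters have $U_i(\mathbf 1)\ge K\beta_0/(2eM)\ge W_0/(2eMn)$. Since every $U_i(w)$ is nonnegative, fewer than $\varepsilon n/2$ of these voters can have $U_i(w)\ge\varepsilon U_i(\mathbf 1)$.
\end{proof}

The corollary does not ask how the allocation arose. It applies to bundled trades, trades among larger groups, and assignments by a planner who knows all intensities. It is enough that directions stay private and that no two voters want one last even swap.

Theorem~\ref{thm:main} also controls the speed of the collapse. Start from $\mathbf 1$, and at each step draw a meeting independently and uniformly at random. If it admits profitable trades of a permitted kind, one of them is made. Call a step \emph{high} if it begins with $W\ge\varepsilon W_0$.

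\begin{corollary}\label{cor:dynamics}
Fix $M$ and $\varepsilon$, and let $N$ be as in Theorem~\ref{thm:main}. There is $C=C(M,\varepsilon)$ such that, for $n,K\ge C$ and $f\in\F_M$, the intensities have the following properties with probability at least $1-\varepsilon$. Expectations are over the trading process.
\begin{enumerate}
\item[(a)] If all $k$-for-$k$ trades are permitted, the expected number of high steps is at most $CnK$, and almost surely the final allocation has $W<\varepsilon W_0$.
\item[(b)] The same holds if only one-for-one trades are permitted and $N$ fixed voters never trade.
\item[(c)] Suppose only one-for-one trades are permitted and everyone takes part. For every integer $T$ and all $n\ge n_0(M,\varepsilon,T)$, the expected number of high steps among the first $TnK$ steps is at most $CnK$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:dynamics}.
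\end{proof}

There are $nK$ votes in total, so a bounded number of meetings per vote does the damage. Part (c) uses only single-vote trades, and its constant does not depend on $T$.

\section{The Paradox of Vote Trading}\label{sec:paradox}

Corollary~\ref{cor:stable} concerns expected utilities and allows a few voters to gain. The paradox of Riker and Brams is stronger: once the votes are counted, every voter prefers the outcome without trade. We now obtain this conclusion for a committee of fixed size that trades by even swaps.

In this section all $a_{it}$ are independent copies of a variable $a$ with a density on $[0,1]$ and mean $\mu$, and they are independent of the directions. We also allow lopsided issues. Each issue has an unobserved \emph{lean} $\theta_t\in(-1,1)$, and the leans are independent copies of a variable $\theta$ that is symmetric about zero. Given the leans, all directions are independent and $s_{it}$ has mean $\theta_t$. When $\theta\equiv0$, this is the model of Section~\ref{sec:model} with a product density.

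Reversing all directions on an issue preserves their joint law. So~\eqref{eq:utility} remains valid, with the expectation taken under this law, although $\beta_{it}$ need no longer be a pivot probability. The first assertion of Lemma~\ref{lem:zero} also remains valid, since its proof did not use the law of the directions.

Let $\nu$ be the largest power of two not exceeding $n$. Choose $q$ with $\Pr(a>q)=1/\nu$, and put
\[
\tau=\E[a\,1_{a>q}],\qquad \sigma=\E\theta^2,\qquad \gamma_n=\tfrac1n\E|s_{1t}+\dots+s_{nt}|.
\]

\begin{theorem}\label{thm:paradox}
Fix $n$, the laws of $a$ and $\theta$, and $\delta>0$. Starting from $\mathbf 1$, let the voters make profitable even swaps until none is left, in any order chosen without reference to directions or leans. With probability tending to one as $K\to\infty$:
\begin{enumerate}
\item[(a)] all but at most $3\cdot4^n\sqrt K$ issues have a dictator;
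\item[(b)] every voter's realized utility is at most $(\sigma\mu+(1-\sigma)\tau+\delta)K$, and without trade it would have been at least $(\mu\gamma_n-\delta)K$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:paradox}.
\end{proof}

\begin{corollary}\label{cor:paradox}
In the setting of Theorem~\ref{thm:paradox}, for every sufficiently large odd $n$, the probability that trading leaves every voter strictly worse off tends to one as $K\to\infty$. For uniform utilities this holds with $n=11$.
\end{corollary}

\begin{proof}
We need $\sigma\mu+(1-\sigma)\tau<\mu\gamma_n$. Note that $\tau\le1/\nu<2/n$. If $\theta\equiv0$, then $\sigma=0$ and $\gamma_n=\beta_0\ge\sqrt{2/(\pi n)}$, which suffices for large $n$. Otherwise Jensen's inequality gives $\gamma_n\ge\E|\theta|>\sigma$, which again suffices. For uniform utilities and $n=11$ we have $\sigma=0$, $\nu=8$, and
\[
\tau=\int_{7/8}^1x\,dx=\frac{60}{512}<\frac{63}{512}=\frac12\cdot\frac{252}{1024}=\mu\gamma_{11}.\qedhere
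\]
\end{proof}

Eleven voters with uniform utilities is Jones's first example, here with a long agenda. When issues have nonzero leans, the theorem shows that the group loses at least $n\mu(\E|\theta|-\E\theta^2)-2$ per issue in the limit. The loss is then proportional to the size of the committee.

\section{Vote Trading on Negotiated Terms}\label{sec:contracts}

One might blame these results on the fixed exchange rate. We return to the model of Section~\ref{sec:model} and let two voters sign any \emph{contract}, meaning any lottery over redistributions of their own votes. An allocation is \emph{contract stable} if no contract strictly raises the expected utility of both parties. We now get explicit bounds, with no restriction on the size of the density.

\begin{theorem}\label{thm:contracts}
Let $f$ be any point symmetric density. Contract stable allocations exist. Almost surely, in each of them, at most $\binom n2$ issues lack a dictator, at most $\binom K2$ voters have influence on more than one issue, and
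\[
\frac{W(w)}{W_0}\le\frac1\mu\sqrt{\frac\pi2\left(\frac1{\min(n,K)}+\frac1{\sqrt{\max(n,K)}}\right)}.
\]
\end{theorem}

\begin{proof}
For existence, give all votes on each issue to the voter with the highest intensity on it. By Lemma~\ref{lem:zero}, a contract can then only move influence to a voter who values it less, so it cannot raise $U_i+U_j$.

For the bounds, Lemma~\ref{lem:zero} lets us use a standard exchange argument for divisible private goods (see~\cite{SS}). Suppose $i$ and $j$ both have positive influence on $t$ and on $t'$. Almost surely $a_{it}a_{jt'}\ne a_{it'}a_{jt}$, and we label the issues so that the left side is larger. Choose $p,p'\in(0,1]$ with
\[
\frac{a_{it'}}{a_{it}}<\frac{p\,\beta_{jt}}{p'\beta_{it'}}<\frac{a_{jt'}}{a_{jt}}.
\]
Let $j$ give $i$ all her votes on $t$ with probability $p$, and let $i$ give $j$ all her votes on $t'$ with probability $p'$. The expected transfers of influence are $p\beta_{jt}$ and $p'\beta_{it'}$, so both voters gain.

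Thus in a contract stable allocation, two voters share influence on at most one issue. We finish with the counting argument of K\H{o}v\'ari, S\'os, and Tur\'an~\cite{KST}. If $m_t\ge1$ voters have influence on $t$, then $\sum_t\binom{m_t}2\le\binom n2$. An issue with $m_t=1$ has a dictator, which proves the first claim. Also $\sum_t(m_t-1)^2\le n^2$, so at most $K+n\sqrt K$ cells have positive influence. Exchanging the roles of voters and issues gives the second claim and the bound $n+K\sqrt n$ on the same number of cells. Now apply Lemma~\ref{lem:sqrt} and the first inequality in~\eqref{eq:benchmark}.
\end{proof}

For example, with $435$ voters, $1000$ issues, and $\mu=\frac12$, every contract stable allocation loses more than half of $W_0$. When $K\ge n^2$ and $\mu$ is bounded away from zero, the bound has order $n^{-1/2}$. This order is exact, because the allocation in the existence proof has expected welfare at least $\mu K\ge W_0/\sqrt n$.

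\section{Group-wide Trading in a Market}\label{sec:market}

Finally, we drop both myopia and public holdings. All voters trade at once, in a market game of the type introduced by Shapley and Shubik~\cite{ShSh}. Each voter hands in her $K$ votes for $K$ tokens. Knowing only her own utilities, she bids a whole number $b_{it}\ge0$ of tokens on each issue, with $\sum_tb_{it}=K$. The votes on an issue, now divisible, are shared in proportion to the bids. So issue $t$ is decided by the sign of $\sum_ib_{it}s_{it}$, with a coin flip if this is zero.

If everyone bids one token on each issue, the result is majority rule. A strategy is \emph{neutral} if it uses the same distribution of bids at $u_i$ and at $-u_i$.

\begin{theorem}\label{thm:market}
For every point symmetric $f$, the market has a Bayesian Nash equilibrium in neutral strategies. For every $M\ge1$ and $\varepsilon\in(0,1)$ there is $N'$ such that, if $n,K\ge N'$ and $f\in\F_M$, every such equilibrium has expected group welfare less than $\varepsilon W_0$.
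\end{theorem}

\begin{proof}
See Appendix~\ref{app:market}.
\end{proof}

Strategies may be mixed and may differ across voters. The game is strategically equivalent to letting each voter spread $K$ votes over the issues, as in qualitative voting~\cite{HV} or a simultaneous form of storable votes~\cite{Casella}. Casella and Gelman~\cite{CG} found that, in large electorates, one movable bonus vote can improve on majority rule if its weight is not too large. Theorem~\ref{thm:market} describes the other extreme, in which all votes on a long agenda can be moved.

\section{Discussion}

In Jones's model, the welfare effect of a single trade depends on the shape of the utility distribution. For the symmetric distributions studied here, the effect of exhaustive trading in a large committee with a long agenda does not. Two traders keep their combined influence, so they treat it as a private good and sort it by intensity. The group's total influence, however, is large only while votes are widely held. Sorting does not stop until that total has collapsed.

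Our assumptions matter. Symmetry keeps the decision to trade from revealing a voter's direction, and we prove nothing about skewed distributions, where Jones found that trades can be very beneficial. Outside Section~\ref{sec:market} voters are myopic, and in that section we consider only neutral equilibria. The constants in Theorems~\ref{thm:main}, \ref{thm:paradox}, and~\ref{thm:market} are far too large to describe a real legislature; only Theorem~\ref{thm:contracts} gives useful bounds at realistic sizes. When everyone trades and only single votes can be exchanged, we prove collapse over the time range of Corollary~\ref{cor:dynamics}(c), but we do not determine the final allocation.

The results also constrain the design of institutions. Under the assumptions of Theorem~\ref{thm:main}, with high probability no assignment of votes based on intensities can both keep a fixed share of the value of majority rule and be immune to resale. An institution that wants to keep this value must prevent some trades that both parties would like to make.

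\newpage

\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use three standard facts about a sum of $m$ independent fair signs. If $\pi_m(y)$ is the probability that the sum equals $y$, then
\begin{equation}\label{eq:binomial}
\begin{gathered}
\pi_m(y)\le\frac1{\sqrt{m+1}},\qquad \sum_y|\pi_m(y+2)-\pi_m(y)|\le\frac2{\sqrt{m+1}},\\
|\pi_m(y+2)-\pi_m(y)|\le\frac2{m+1}.
\end{gathered}
\end{equation}
The first is the usual bound on the middle binomial coefficient, and the second follows from it by unimodality. For the third, Fourier inversion bounds the difference by $\frac1\pi\int_{-\pi/2}^{\pi/2}2|\sin x|\cos^mx\,dx=\frac4{\pi(m+1)}$.

The main lemma says that three voters have conflicting priorities on any large set of issues, however the issues are priced within a bounded range.

\begin{lemma}\label{lem:three}
For $M\ge1$ and $\alpha,\lambda\in(0,1)$ there is an integer $L$ such that, for $f\in\F_M$, any three given voters have the following property with probability at least $1-2^{L^3-K}$.

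For every set $S$ of at least $\alpha K$ issues and all numbers $\lambda_t\in[\lambda,1]$, $t\in S$, there are two of the voters, $i$ and $j$, and disjoint sets $S_1,S_2\subseteq S$, each of size at least $\alpha K/(2L^3)$, such that
\begin{equation}\label{eq:cross}
\lambda_ta_{it}\ge\lambda_{t'}a_{it'}+\frac1L\quad\text{and}\quad\lambda_{t'}a_{jt'}\ge\lambda_ta_{jt}+\frac1L\qquad\text{for all }t\in S_1,\ t'\in S_2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_t\in[0,1]^3$ list the three intensities on issue $t$. Partition $[0,1]^3$ into $L^3$ cubes of side $1/L$, indexed by $z\in\{1,\dots,L\}^3$. Say that $z$ and $z'$ \emph{cross} if $z-z'$ has one coordinate at least $2$ and another at most $-2$.

A family with no crossing pair has at most $75L$ cubes. Indeed, suppose two of its members have the same coordinate sum. The coordinates of their difference sum to zero, and they are either all at most $1$ or all at least $-1$. So they all lie in $[-2,2]$. This allows at most $25$ members for each of the fewer than $3L$ possible sums.

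Define the \emph{tube} of a cube to be the set of points of $[0,1]^3$ within distance $\sqrt3/(2L\lambda)$ of the line through the origin and the center of the cube. If $\lambda_tx_t$ lies in the cube and $\lambda_t\ge\lambda$, then $x_t$ lies in its tube. A tube is contained in a cylinder of length $\sqrt3$, so its volume is at most $5/(L\lambda)^2$. The tubes of a family with no crossing pair therefore have total volume at most $v=375/(L\lambda^2)$.

Choose $L$ so that $2M^3v^{\alpha/2}\le\frac12$. The joint density of $x_1,\dots,x_K$ is at most $M^{3K}$. So for a fixed family with no crossing pair, the probability that its tubes contain at least $\alpha K/2$ of the points $x_t$ is at most
\[
M^{3K}\,2^K\,v^{\alpha K/2}\le2^{-K}.
\]
There are at most $2^{L^3}$ families. With probability at least $1-2^{L^3-K}$, this happens for none of them.

On that event, take any $S$ and any $\lambda_t$. Call a cube \emph{heavy} if it contains $\lambda_tx_t$ for at least $\alpha K/(2L^3)$ issues $t\in S$. The heavy cubes account for at least $\alpha K/2$ issues, and the corresponding points $x_t$ lie in their tubes. So two heavy cubes cross. The issues in these two cubes form $S_1$ and $S_2$.
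\end{proof}

We now prove the theorem. Put
\begin{equation}\label{eq:constants}
\varepsilon'=\frac{\varepsilon}{14M},\qquad B=\Big\lceil\frac{25}{\varepsilon'^2}\Big\rceil,\qquad\eta=\Big(\frac{\varepsilon'}{5B}\Big)^2,
\end{equation}
and let $h=\lceil9B^4/\eta^3\rceil$, $\lambda=\eta^{3/2}/(2B)$, and $\alpha=\eta^4/4$. Take $L$ from Lemma~\ref{lem:three}. All of these depend only on $M$ and $\varepsilon$, and we take $N$ sufficiently large in terms of them.

Call a triple of voters \emph{good} if it has the property in Lemma~\ref{lem:three}. By Markov's inequality, all but a fraction $\alpha/2$ of the triples are good, except with probability at most $(2/\alpha)2^{L^3-K}\le N2^{-K}$. Fix intensities for which this holds. The rest of the proof is deterministic.

Let $W(w)\ge\varepsilon W_0$. Intensities are at most one, so~\eqref{eq:benchmark} gives $\sum_{i,t}\beta_{it}\ge\varepsilon'K\sqrt n$.

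\paragraph{Step 1: many voters have equal holdings.}
For $r\ge1$, call $A_{tr}=\{i:w_{it}=r\}$ a \emph{class}. Its members have a common influence $\beta_t(r)$. We discard the following classes, using Lemma~\ref{lem:sqrt} to bound their total influence.
\begin{enumerate}
\item Classes with $r>B$. They contain at most $nK/B$ cells and contribute at most $K\sqrt{n/B}$.
\item Classes with $r\le B$ and $|A_{tr}|<\eta n$. They contribute at most $BK\sqrt{\eta n}$.
\item Classes with $\beta_t(r)<\eta/\sqrt n$. They contribute at most $\eta K\sqrt n$.
\item For part (b) only, all classes on issues where fewer than $N$ voters hold exactly one vote. They contribute at most $(K/N)\sqrt n$.
\end{enumerate}
Each of these four amounts is at most $\varepsilon'K\sqrt n/5$. A single class contributes at most $\sqrt n$, so at least $\varepsilon'K/5$ classes remain. Hence there are one value $r\le B$ and a set $S^*$ of at least $\varepsilon'K/(5B)\ge\eta K$ issues such that $A_{tr}$ remains for every $t\in S^*$. For these issues,
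\begin{equation}\label{eq:class}
|A_{tr}|\ge\eta n\qquad\text{and}\qquad\frac\eta{\sqrt n}\le\beta_t(r)\le\frac1{\sqrt{\eta n}},
\end{equation}
where the last inequality is again Lemma~\ref{lem:sqrt}.

\paragraph{Step 2: prices lie in a bounded range.}
Set $k=r$ for part (a) and $k=1$ for part (b). For $t\in S^*$, let $d_t$ be the influence transferred when one member of $A_{tr}$ gives $k$ votes to another. By Lemma~\ref{lem:zero}, $d_t$ does not depend on which two members are chosen, and $d_t\le\beta_t(r)$. We claim that
\begin{equation}\label{eq:price}
\lambda_t:=\sqrt{\eta n}\,d_t\in[\lambda,1].
\end{equation}
The upper bound follows from~\eqref{eq:class}. For part (a) so does the lower bound, since $d_t=\beta_t(r)$.

For part (b), let $R$ be the tally of the voters outside the pair. Lemma~\ref{lem:zero} gives
\[
d_t=\Pr(R=1),\qquad\beta_t(r)=\sum_{\ell=1}^r\Pr(R=2\ell-1).
\]
For large $N$, we can choose outside the pair $h$ voters who hold one vote, and $m\ge\eta n/2$ further voters who hold $r$ votes. Write $R=Y+Z$, where $Y$ is the tally of the first $h$ voters. Then $Z$ is independent of $Y$, and it includes the $m$ voters with equal holdings, so every value of $Z$ has probability at most $1/\sqrt m$. Convolving with the second inequality of~\eqref{eq:binomial} gives, for every $x$,
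\[
|\Pr(R=x+2)-\Pr(R=x)|\le\frac2{\sqrt{hm}}\le\frac3{\sqrt{h\eta n}}.
\]
Therefore
\[
\frac\eta{\sqrt n}\le\beta_t(r)\le Bd_t+\frac{B^2}2\cdot\frac3{\sqrt{h\eta n}}\le Bd_t+\frac\eta{2\sqrt n}.
\]
So $d_t\ge\eta/(2B\sqrt n)$, which proves~\eqref{eq:price}.

\paragraph{Step 3: counting profitable trades.}
For a triple of voters, let $S$ be the set of $t\in S^*$ for which all three belong to $A_{tr}$. For large $N$, each $A_{tr}$ with $t\in S^*$ contains at least a fraction $\eta^3/2$ of all triples. So the average of $|S|$ over triples is at least $\eta^4K/2=2\alpha K$. Since $|S|\le K$, at least a fraction $\alpha$ of the triples have $|S|\ge\alpha K$. At least a fraction $\alpha/2$ of all triples have this property and are also good.

Apply Lemma~\ref{lem:three} to such a triple with the prices~\eqref{eq:price}. For $t\in S_1$ and $t'\in S_2$, the voters $i$ and $j$ each hold $r$ votes on both issues. By~\eqref{eq:cross} and~\eqref{eq:profit}, the $k$-for-$k$ trade in which $i$ gains votes on $t$ is profitable. All products $\lambda_ta_{it}$ are at most one, so
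\[
\rho=\frac{\lambda_ta_{it}}{\lambda_{t'}a_{it'}}\cdot\frac{\lambda_{t'}a_{jt'}}{\lambda_ta_{jt}}\ge\Big(1+\frac1L\Big)^2.
\]
Each meeting arises from at most $n-2$ triples. The number of meetings found is thus at least
\[
\frac1{n-2}\cdot\frac\alpha2\binom n3\Big(\frac{\alpha K}{2L^3}\Big)^2\ge\frac{\alpha^3}{12L^6}\binom n2\binom K2.
\]
Both parts follow once $1/N$ is at most $\alpha^3/(12L^6)$ and at most $2\log(1+1/L)$. \qed

\section{Proof of Corollary \ref{cor:dynamics}}\label{app:dynamics}

Since $\int_0^1x^{-1/2}dx=2$, the density bound gives $\E e^{-\Phi(\mathbf 1)/2}\le(2M)^{nK}$. So $\Phi(\mathbf 1)\ge-2nK\log(4M)$, except with probability at most $2^{-nK}$. For large $C$, this event and the event of Theorem~\ref{thm:main} hold together with probability at least $1-\varepsilon$. Fix such intensities. By Lemma~\ref{lem:potential}, $\Phi$ never decreases. It is never positive, so its total increase is at most $2nK\log(4M)$.

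(a) At a high step, with probability at least $1/N$ the meeting admits a profitable trade with $\log\rho\ge1/N$. A trade in the opposite direction has ratio $1/\rho<1$ and is not profitable. So whichever trade is made raises $\Phi$ by at least $1/N$. Each high step thus raises $\Phi$ by at least $1/N^2$ in conditional expectation, and the expected number of high steps is at most $2N^2\log(4M)\,nK$. The allocation is eventually constant by Lemma~\ref{lem:potential}. Almost surely there are finitely many high steps, so the final allocation has $W<\varepsilon W_0$.

(b) The $N$ voters who never trade keep every allocation $N$-granular. They appear in at most a fraction $2N/n$ of the meetings, which is at most $1/(2N)$ when $n\ge4N^2$. The argument for (a), using Theorem~\ref{thm:main}(b), applies with the bound doubled.

(c) The same argument bounds the expected number of high steps that begin at an $N$-granular allocation by $2N^2\log(4M)\,nK$. It remains to count the other steps.

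Call a cell \emph{untouched} if none of the first $TnK$ meetings involves both its voter and its issue. Such a cell holds one vote throughout these steps. One given cell, and two given cells on the same issue, are untouched with respective probabilities
\[
\Big(1-\frac4{nK}\Big)^{TnK}\to e^{-4T},\qquad\Big(1-\frac8{nK}+\frac4{n(n-1)K}\Big)^{TnK}\to e^{-8T},
\]
as $n\to\infty$, uniformly in $K$. By Chebyshev's inequality, the probability that a given issue has fewer than $N$ untouched cells tends to zero. By Markov's inequality, for $n\ge n_0$ the probability that more than $K/N$ issues do so is at most $1/T$. So the expected number of the first $TnK$ steps that begin at an allocation that is not $N$-granular is at most $nK$. \qed

\section{Proof of Theorem \ref{thm:paradox}}\label{app:paradox}

Each even swap empties two cells and fills no empty cell, so trading ends. Throughout the process, every positive holding is a power of two and every voter holds $K$ votes in total.

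(a) We use the first moment bound for monotone subsequences (see~\cite{Hammersley}). The probability that two given voters rank some $m$ issues in the same order of intensity is at most
\[
\binom Km\frac1{m!}\le\Big(\frac{e^2K}{m^2}\Big)^m.
\]
This tends to zero for $m=\lceil3\sqrt K\rceil$. So with probability tending to one, no two voters agree on the order of any set of $3\sqrt K$ or more issues. Assume this from now on.

Call $(w_{1t},\dots,w_{nt})$ the \emph{column} of issue $t$ in the final allocation. There are at most $\binom{2n-1}{n}\le4^n$ possible columns. Consider a column in which two voters $i,j$ who are not dummies hold the same number $r$ of votes, and let $R$ be the tally of the others. Since $i$ is not a dummy, some pattern of directions has $|R|<2r$. Every pattern has positive probability, because $|\theta|<1$. So the influence transferred when $j$ gives her votes to $i$,
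\[
d=2\Pr(s_{it}\ne s_{jt},\ -2r<s_{it}R<0),
\]
is positive. It depends only on the column and $r$, and it is the same if $i$ and $j$ change roles.

If $i$ and $j$ ranked two issues with this column in opposite orders, then~\eqref{eq:profit} with $d=d'$ would give a profitable even swap. So fewer than $3\sqrt K$ issues have this column. It follows that on all but $3\cdot4^n\sqrt K$ issues, the voters who are not dummies have distinct holdings.

On such an issue, let $X$ be their tally and let $X'$ be the tally of the dummies. Reversing the dummies' directions one at a time does not change the outcome. So $X+X'$ and $X-X'$ have the same sign, which must be the sign of $X$. Among distinct powers of two, the largest exceeds the sum of the others. Hence one voter always decides the issue. She holds more than $n/2$ votes, and therefore exactly $\nu$.

(b) Let $D_i$ be the set of issues on which $i$ is a dictator. She holds $K$ votes, so $|D_i|\le K/\nu$. On these issues $\beta_{it}=1$. On an issue with another dictator $j$, we have $\beta_{it}=\E[s_{it}s_{jt}]=\sigma$. Hence
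\[
U_i(w)\le\sigma\sum_ta_{it}+(1-\sigma)\sum_{t\in D_i}a_{it}+3\cdot4^n\sqrt K.
\]
However $D_i$ was selected,
\[
\frac1K\sum_{t\in D_i}a_{it}\le\frac q\nu+\frac1K\sum_t\max(a_{it}-q,0).
\]
By the law of large numbers, the right side tends to $\tau$ and $\frac1K\sum_ta_{it}$ tends to $\mu$. Without trade, symmetry among the voters gives $\beta_{it}=\gamma_n$, so $U_i(\mathbf 1)/K$ tends to $\mu\gamma_n$.

Finally, condition on the intensities and on the trading process. Voter $i$'s realized utility is a sum of $K$ independent terms in $[-1,1]$, with mean $U_i(w)$ after trade and mean $U_i(\mathbf 1)$ without trade. In each case, Chebyshev's inequality shows that it is within $\delta K/2$ of its mean with probability at least $1-4/(\delta^2K)$. A union bound over the $n$ voters completes the proof. \qed

\section{Proof of Theorem \ref{thm:market}}\label{app:market}

Set $\sgn0=0$, and define $\beta_{it}(b)$ by~\eqref{eq:utility} with bids in place of holdings. Lemma~\ref{lem:sqrt} holds with the same proof.

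Under neutral strategies, reversing all of one voter's directions preserves the joint law of her utilities and bids. So, given all intensities and bids, the directions on any one issue are independent fair signs. Let
\[
R_{it}=\sum_{j\ne i}b_{jt}s_{jt},\qquad G_{it}(r)=\E\sgn(R_{it}+r).
\]
The variable $R_{it}$ is symmetric, so $G_{it}$ is odd and nondecreasing. Against neutral opponents, voter $i$'s expected payoff from the bids $b_i$ is
\begin{equation}\label{eq:market}
\sum_ta_{it}G_{it}(b_{it}),
\end{equation}
whatever her own directions are.

\paragraph{Existence.}
A Bayesian game with finitely many players, finite action sets, independent types in Euclidean spaces, and bounded measurable payoffs has an equilibrium in mixed strategies~\cite{MW}. Apply this to the game with types $a_i$ and payoffs $\sum_ta_{it}\beta_{it}(b)$. The resulting strategies are neutral. By~\eqref{eq:market}, no voter gains by conditioning on her directions, so they form an equilibrium of the market.

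\paragraph{Welfare.}
Fix a neutral equilibrium and let $p_{itr}=\Pr(b_{it}=r)$. Expected welfare is at most
\[
\sum_{i,t}\sum_{r\ge1}p_{itr}G_{it}(r),\qquad\text{where}\quad p_{itr}G_{it}(r)=\E\big[1_{b_{it}=r}\,\beta_{it}(b)\big].
\]
Take $\varepsilon'$, $B$, and $\eta$ from~\eqref{eq:constants}. We discard three groups of terms.
\begin{enumerate}
\item Terms with $r>B$. At most $nK/B$ cells receive such bids, so by Lemma~\ref{lem:sqrt} they contribute at most $K\sqrt{n/B}$.
\item Terms with $r\le B$ and $\sum_jp_{jtr}<\eta n$. By Lemma~\ref{lem:sqrt} and Jensen's inequality, they contribute at most $BK\sqrt{\eta n}$.
\item Terms with $G_{it}(r)<\eta/\sqrt n$. They contribute at most $\eta K\sqrt n$.
\end{enumerate}
Together they contribute at most $3\varepsilon'K\sqrt n/5$. Call the remaining triples $(i,t,r)$ \emph{live}. Being live depends on the equilibrium strategies, but not on the realized utilities.

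We first show that doubling a live bid nearly doubles its effect. Let $m$ be the number of voters other than $i$ who bid $r$ on $t$. It is a sum of independent indicators, with mean $\bar m\ge\eta n-1\ge\eta n/2$ for large $n$. So
\begin{equation}\label{eq:inverse}
\E\frac1{m+1}=\int_0^1\E z^m\,dz\le\int_0^1e^{-\bar m(1-z)}dz\le\frac2{\eta n}.
\end{equation}
Given the others' bids, write $R_{it}=rY+Z$, where $Y$ is a sum of $m$ fair signs and $Z$ is independent of $Y$. Define
\[
D_m(x)=\E_Y\big[\sgn(rY+x+r)-\sgn(rY+x-r)\big].
\]
Then $D_m(x)=\pi_m(y^-)+\pi_m(y^+)$, where $y^-$ and $y^+$ are obtained by rounding $-x/r$ to the nearest integer with the parity of $m$, with ties broken downward and upward respectively. Replacing $x$ by $x+r$ moves each of these by $0$ or $2$. So~\eqref{eq:binomial} gives
\[
D_m(x)\le\frac2{\sqrt{m+1}},\qquad|D_m(x+r)-D_m(x)|\le\frac4{m+1}.
\]
Since $G_{it}$ is odd, $2G_{it}(r)=\E D_m(Z)$ and $G_{it}(2r)=\E D_m(Z+r)$. With~\eqref{eq:inverse} and Jensen's inequality, we obtain for every live triple
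\begin{equation}\label{eq:double}
G_{it}(r)\le\sqrt{\frac2{\eta n}},\qquad G_{it}(2r)\ge2G_{it}(r)-\frac8{\eta n}.
\end{equation}

Now fix $i$ and $r\le B$. Let $S$ be the random set of issues $t$ for which $b_{it}=r$ and $(i,t,r)$ is live. Almost surely her bids maximize~\eqref{eq:market}. So for distinct $t,t'\in S$, moving $r$ tokens from $t'$ to $t$ does not help her, and~\eqref{eq:double} gives
\[
a_{it}G_{it}(r)-\frac8{\eta n}\le a_{it}\big(G_{it}(2r)-G_{it}(r)\big)\le a_{it'}G_{it'}(r).
\]
For live triples put $c_t=\sqrt{\eta n/2}\,G_{it}(r)$. These numbers are not random, and they lie in $[\eta^{3/2}/\sqrt2,\,1]$. We have shown that the values $c_ta_{it}$, $t\in S$, differ from each other by at most $8/\sqrt{2\eta n}$.

Let $\zeta=\varepsilon'\sqrt\eta/(15B)$. Choose an integer $J$ so that $v=3/(J\eta^{3/2})$ satisfies $2Mv^\zeta\le\frac12$. Take $N'$ so large that $8/\sqrt{2\eta n}\le1/J$ and $J2^{-K}\le\zeta$ whenever $n,K\ge N'$. Then the values $c_ta_{it}$, $t\in S$, all lie in one of the $J$ intervals $[(\ell-1)/J,(\ell+1)/J]$, $\ell=1,\dots,J$. For a given $\ell$, this confines each $a_{it}$ with $t\in S$ to a fixed interval of length at most $v$. A union bound over $\ell$ and over sets of issues gives
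\[
\Pr(|S|\ge\zeta K)\le J\,2^KM^Kv^{\zeta K}\le J2^{-K}\le\zeta.
\]
Hence $\E|S|\le2\zeta K$. Summing over $i$ and $r$ and using~\eqref{eq:double}, the live terms contribute at most
\[
nB\cdot2\zeta K\sqrt{\frac2{\eta n}}\le\frac{\varepsilon'K\sqrt n}5.
\]
Expected welfare is therefore at most $4\varepsilon'K\sqrt n/5$, which is less than $\varepsilon W_0$ by~\eqref{eq:benchmark}. \qed

\end{appendices}

\end{document}
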